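\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{The Capacity Region of the Two-User MIMO Linear Deterministic X Channel in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Zeng, Guan and Ho described the capacity region of the two-user MIMO linear deterministic interference channel, for arbitrary channel matrices, by seven rank inequalities. We treat the same channel when each source has a message for each receiver. Over every finite field of characteristic two, and for all channel matrices, the four-dimensional capacity region is given by 36 explicit rank inequalities and is achieved by zero-error binary linear codes. Each inequality is needed for some channel, and the interference channel region is a two-dimensional face. Over any field that is finite or of characteristic zero, changing a single constant gives the exact region of linear codes. The same polytope is the capacity region in odd characteristic, and the degrees-of-freedom region of the Gaussian channel, whenever an explicit rank condition holds. Over every finite field of odd characteristic, we exhibit a channel on which nonlinear codes outperform all linear codes.
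\end{abstract}

\section{Introduction}
The linear deterministic model \cite{ADT} removes the noise from a network and keeps its interference. It also describes exactly a wired network whose intermediate nodes use a fixed linear code. With two sources and two receivers, the best understood traffic pattern is the interference channel (IC), where each source addresses one receiver. El Gamal and Costa \cite{EGC} showed that Han--Kobayashi rate splitting \cite{HK} is optimal for a class of deterministic ICs. Xu, Zeng, Guan and Ho \cite{Xu} gave the region of the multiple-input multiple-output (MIMO) linear deterministic IC as seven rank inequalities, valid for rank deficient and correlated matrices, and achieved it by linear precoding over the reals or a large finite field.

The IC uses only two of the four source-receiver pairs. When all four carry messages, the network is called the X channel, and interference alignment becomes useful \cite{MMK,JS}. Existing characterizations for this channel restrict the matrices. For generic Gaussian MIMO channels, Jafar and Shamai \cite{JS} gave an outer bound on the degrees-of-freedom (DoF) region, and Wang and Varanasi \cite{WV} proved it tight for generic complex matrices. Agustin and Vidal \cite{AV} studied the total DoF, including a rank deficient model. Huang, Cadambe and Jafar \cite{HCJ} found the sum capacity of the symmetric shift model. Niesen and Maddah-Ali \cite{NM} approximated the sum capacity of a lower triangular model outside an outage set. Krishnamurthy and Jafar \cite{KJ} studied the sum capacity of scalar finite field channels, and showed that linear alignment depends on whether the cross-ratio of the four gains lies in the prime field. A similar dependence was recently found by Sun \cite{Sun} in distributed computation.

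In this paper, the theorem of \cite{Xu} is extended to all four messages with no assumption on the matrices. We determine the capacity region over every finite field of characteristic two, and the region of linear codes over every field that is finite or of characteristic zero. The matrix versions of the known outer bounds turn out to be insufficient: four more ranks are needed, and they enter through 17 further inequalities. In odd characteristic, and for Gaussian DoF, our inner and outer bounds differ in at most one sum-rate constant. They coincide under an explicit rank condition, and we do not determine the region in the remaining cases.

The precoder uses the zero-forced, aligned and unrestricted streams of \cite{JS,WV}. The main task is to decide how many streams of each kind an arbitrary channel supports. For this we extend Rado's theorem on independent transversals \cite{Rado} to coupled pairs of vectors, and reduce the resulting conditions to a shortest path problem on five vertices. The converse shows that every code, linear or not, yields an approximate solution of the relevant constraints. One of its steps replicates a source, an idea taken from Yuan, Sun and Jafar \cite{YSJ}.

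Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:net} applies it to network coding and compares it with existing bounds, and Section~\ref{sec:con} concludes. Two lemmas are proved in the appendices.

\emph{Notations}: $\cR(A)$ and $\cN(A)$ are the range and null space of $A$, and $AV$ is the image of a subspace $V$. We write $\bar\F$ for the algebraic closure of $\F$ and $x^+=\max\{x,0\}$. Entropy and mutual information are denoted by $\En$ and $\MI$.

\section{System Model}\label{sec:model}
The channel is
\begin{equation}\label{eq:ch}
\by_1=H_{11}\bx_1+H_{12}\bx_2,\qquad \by_2=H_{21}\bx_1+H_{22}\bx_2,
\end{equation}
where the matrices $H_{ij}\in\F^{n_i\times m_j}$ are fixed, arbitrary and known to all nodes. The four links form a cycle, so we number links and nodes modulo 4, with node $k$ joining links $k$ and $k+1$:
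\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$k$&0&1&2&3\\\hline
link $k$&$H_{11}$&$H_{12}$&$H_{22}$&$H_{21}$\\
node $k$&receiver 1&source 2&receiver 2&source 1\\\hline
\end{tabular}
\end{center}
Message $W_k$, of rate $R_k$, goes from the source of link $k$ to its receiver. Thus source 1 holds $W_0,W_3$, source 2 holds $W_1,W_2$, receiver 1 wants $W_0,W_1$, and receiver 2 wants $W_2,W_3$. The messages are independent and uniform. We put $S=R_0+R_1+R_2+R_3$. The IC is the case $R_1=R_3=0$.

Rates are measured in symbols of $\F$ per channel use. We consider three regions.
\begin{itemize}
\item For finite $\F$, the \emph{capacity region} $\mathcal C$ is the closure of the rates achievable by arbitrary block codes with vanishing average error probability.
\item The \emph{linear region} $\mathcal C_{\rm lin}$ is the closure of the rates of zero-error block codes whose messages are vectors over $\F$ and whose encoders are $\F$-linear.
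\item For $\F=\mathbb R$ or $\mathbb C$, add independent standard Gaussian noise to \eqref{eq:ch} and limit the average power to $\mathrm{snr}$. The \emph{DoF region} $\mathcal D$ consists of the limit points, as $\mathrm{snr}\to\infty$, of achievable rates divided by $\frac12\log\mathrm{snr}$ (real case) or $\log\mathrm{snr}$ (complex case).
\end{itemize}

The answer depends on the following ranks. Let $H=\left[\begin{smallmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{smallmatrix}\right]$, let $r_k$ be the rank of link $k$, and let
\[
v_0=\rank[H_{11}\ H_{12}],\quad v_1=\rank\begin{bmatrix}H_{12}\\H_{22}\end{bmatrix},\quad
v_2=\rank[H_{21}\ H_{22}],\quad v_3=\rank\begin{bmatrix}H_{11}\\H_{21}\end{bmatrix}.
\]
Let $H^{(k)}$ be $H$ with the block of link $k+2$ set to zero. Let $F_k$ be the channel matrix obtained by splitting node $k+2$ into two nodes, one for each of its links:
\[
F_0=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&0\\0&H_{22}\end{bmatrix},\
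F_1=\begin{bmatrix}H_{11}&0&H_{12}\\0&H_{21}&H_{22}\end{bmatrix},\
F_2=\begin{bmatrix}H_{11}&0\\0&H_{12}\\H_{21}&H_{22}\end{bmatrix},\
F_3=\begin{bmatrix}H_{11}&H_{12}&0\\H_{21}&0&H_{22}\end{bmatrix}.
\]
Define
\begin{equation}
e_k=\rank H^{(k)}-r_{k-1}-r_{k+1},\qquad f_k=v_{k-1}+v_{k+1}-\rank F_k,
\end{equation}
and, for a subfield $\mathbb E\subseteq\F$,
\begin{equation}
\rho(\lambda)=\rank\begin{bmatrix}H_{11}&\lambda H_{12}\\H_{21}&H_{22}\end{bmatrix},\qquad
\rho_{\mathbb E}=\min_{\lambda\in\mathbb E\setminus\{0\}}\rho(\lambda).
\end{equation}

These definitions respect the symmetries of the cycle. Exchanging the sources acts on links as $0\leftrightarrow1$, $2\leftrightarrow3$. Exchanging the receivers acts as $0\leftrightarrow3$, $1\leftrightarrow2$. We call these two maps and their product \emph{relabelings}. Transposing $H$ sends link $k$ to $-k$ and node $k$ to $-k-1$. None of them changes $\rho_{\mathbb E}$, because scaling block rows and columns moves the factor $\lambda$ to any other block, as $\lambda$ or $\lambda^{-1}$.

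\section{Main Results}\label{sec:main}
For a rate vector $R$, define the affine functions
\begin{equation}
\sigma_k=v_{k+1}+v_{k+2}-r_{k+2}-(S-R_k),\qquad
\tau_k=v_{k-1}+v_k+e_{k+2}-(S+R_k).
\end{equation}
Let $\cP(\varrho)$ be the set of $R\ge0$ that satisfy, for all $k$ modulo 4,
\begin{align}
S&\le\varrho\label{b0}\\
R_k&\le r_k\label{b1}\\
R_k+R_{k+1}&\le v_k\label{b2}\\
\sigma_k&\ge0\label{b3}\\
\tau_k&\ge0\label{b4}\\
S&\le r_k+e_{k+1}+r_{k+2}+e_{k+3}\label{b5}\\
\sigma_k+\sigma_{k+1}&\ge f_k\label{b6}\\
\sigma_{k-1}+\sigma_k+\sigma_{k+1}&\ge f_{k-1}+f_k\label{b7}\\
\sigma_0+\sigma_1+\sigma_2+\sigma_3&\ge f_0+f_1+f_2+f_3\label{b8}\\
\sigma_k+\tau_k&\ge f_{k-1}+f_k\label{b9}\\
\tau_k+\tau_{k+1}&\ge f_k.\label{b10}
\end{align}
This list contains 36 distinct inequalities.

\begin{theorem}\label{thm}
The following statements hold for all channel matrices in \eqref{eq:ch}.
\begin{enumerate}
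\item[(i)] If $\F$ is a finite field of characteristic two, then
\[
\mathcal C=\cP(\rank H).
\]
More generally, if $\F$ is finite of characteristic $p$, then $\cP(\rho_{\F_p})\subseteq\mathcal C\subseteq\cP(\rank H)$, and the inner bound is achieved by zero-error $\F_p$-linear codes.
\item[(ii)] If $\F$ is finite or has characteristic zero, then $\mathcal C_{\rm lin}=\cP(\rho_\F)$. Every integer point of this region is achieved with block length one if $|\F|\ge4$, and with block length two otherwise.
\item[(iii)] If $\F=\mathbb R$ or $\mathbb C$, then $\cP(\rho_{\mathbb R})\subseteq\mathcal D\subseteq\cP(\rank H)$.
\end{enumerate}
\end{theorem}

We first interpret the ranks as dimensions, and then restate the region in terms of a rate split. Let $K=\cN([H_{21}\ H_{22}])$, and define the following subspaces at receiver 1:
\begin{align*}
A_0&=\cR(H_{11}),&Z_0&=H_{11}\cN(H_{21}),&P_0&=[H_{11}\ \ 0]K,&J&=A_0\cap A_1,\\
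A_1&=\cR(H_{12}),&Z_1&=H_{12}\cN(H_{22}),&P_1&=[0\ \ H_{12}]K,&L_\lambda&=[H_{11}\ \ \lambda H_{12}]K.
\end{align*}
Exchanging the receivers defines $A_k,Z_k,P_k$ for $k=2,3$. We have $Z_k\subseteq P_k\subseteq A_k$, and $Z_0+Z_1\subseteq L_\lambda$ for $\lambda\ne0$. Put $\zeta_k=\dim Z_k$.

\begin{lemma}\label{lem:dim}
The following identities and their relabelings hold, where $\lambda\neq0$:
\begin{gather}
\zeta_0=v_3-r_3,\qquad \dim(Z_0+Z_1)=\zeta_0+\zeta_1-f_0,\qquad \dim(A_0+Z_1)=r_0+e_1,\label{d1}\\
\dim(A_0+P_1)=v_0-f_1,\qquad \dim P_0=r_0+r_2+e_3-v_2,\qquad \dim L_\lambda=\rho(\lambda)-v_2,\label{d2}\\
\dim(L_\lambda+J)=v_0-v_2+\dim(P_2+P_3).\label{d3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
We use $\rank\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]=\rank B+\dim A\cN(B)$, with $A$ the first block row. The six identities in \eqref{d1} and \eqref{d2} follow, in order, from the matrix defining $v_3$, from $F_0$, $H^{(1)}$, $F_1$, $H^{(3)}$, and from the matrix defining $\rho(\lambda)$.

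For \eqref{d3}, let $M=[H_{11}\ \lambda H_{12}]$ and $Q=\{(\bx_1,\bx_2):H_{11}\bx_1\in J,\ H_{12}\bx_2\in J\}$. Then $\cN(M)\subseteq Q$, $MQ=J$ and $[H_{21}\ H_{22}]Q=P_2+P_3$. Hence
\[
\dim(L_\lambda+J)=\dim(K+Q)-\dim\cN(M)=\dim K+\dim(P_2+P_3)-\dim\cN(M).
\]
Finally, $\dim K-\dim\cN(M)=v_0-v_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:ineq}
For every $k$ we have $e_k\ge0$, $f_k\ge0$, and
\[
v_k\ge r_k+e_{k+1}+f_{k+1},\qquad v_k\ge r_{k+1}+e_k+f_{k-1},\qquad v_k+v_{k+1}-r_{k+1}\le r_k+e_{k+1}+r_{k+2}.
\]
\end{lemma}
\begin{IEEEproof}
The chain $A_0\subseteq A_0+Z_1\subseteq A_0+P_1\subseteq A_0+A_1$ gives $r_0\le r_0+e_1\le v_0-f_1\le v_0$. Since $A_0\cap Z_1\subseteq J$, we also have $e_1\ge\zeta_1-\dim J=(v_1-r_2)-(r_0+r_1-v_0)$. Relabeling and transposition give all other cases.
\end{IEEEproof}

Now split each rate as $R_k=z_k+c_k$. The part $z_k$ will be invisible at the unintended receiver, and the part $c_k$ will be visible there. Each label below stands for the displayed inequality \emph{together with its relabelings}:
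\begin{align}
z_0&\le\zeta_0\tag{C1}\\
R_0+R_1+c_3&\le v_0\tag{C2}\\
z_0+z_1&\le\zeta_0+\zeta_1-f_0\tag{C3}\\
S+c_0+c_3&\le v_0+v_2-f_1\tag{C4}\\
R_0+c_3+z_1&\le r_0+e_1\tag{C5}\\
R_0+c_3&\le r_0\tag{C6}\\
c_0&\ge0.\tag{C7}
\end{align}

\begin{lemma}\label{lem:split}
(a) If $R$ has a real split satisfying (C1)--(C5) up to an additive error $\delta\ge0$, then $R$ satisfies \eqref{b3}--\eqref{b10} up to $5\delta$.

(b) If an integer vector $R\ge0$ satisfies \eqref{b1}--\eqref{b10}, then it has an integer split that satisfies (C1)--(C7) and has all $z_k\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

\subsection{Achievability}
Let $\F$ be finite or of characteristic zero, and let $R$ be an integer point of $\cP(\rho_\F)$. Take the split of Lemma~\ref{lem:split}(b), and set
\begin{equation}\label{eq:ab}
a=(R_2+R_3+c_0+c_1-v_2)^+,\qquad b=(R_0+R_1+c_2+c_3-v_0)^+.
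\end{equation}
By (C2) and (C7), the integers $g_0=c_0-a$, $g_1=c_1-a$, $g_2=c_2-b$ and $g_3=c_3-b$ are nonnegative. Each message symbol is sent along its own precoding vector. For $W_0$ and $W_1$ we use three kinds of vectors.
\begin{itemize}
\item There are $z_0$ vectors in $\cN(H_{21})$ for $W_0$, and $z_1$ vectors in $\cN(H_{22})$ for $W_1$.
\item There are $a$ pairs $(\bu,\bu')\in K$. Source 1 sends a symbol of $W_0$ along $\bu$, and source 2 sends a symbol of $W_1$ along $\bu'$. The two symbols share one direction at receiver 2.
\item There are $g_0$ unrestricted vectors for $W_0$, and $g_1$ for $W_1$.
\end{itemize}
The messages $W_2,W_3$ are treated symmetrically, with $b$ pairs. Then $\by_1$ is a linear combination of
\begin{equation}\label{eq:list}
\begin{gathered}
z_0\text{ vectors in }Z_0,\quad z_1\text{ in }Z_1,\quad g_0+g_3\text{ in }A_0,\quad g_1+g_2\text{ in }A_1,\quad b\text{ in }J,\\
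\text{and }a\text{ pairs }(H_{11}\bu,H_{12}\bu')\text{ with }(\bu,\bu')\in K.
\end{gathered}
\end{equation}
Each desired symbol is the coefficient of one of these vectors. So receiver 1 decodes if they are linearly independent. As the precoders vary, the single vectors and the pairs range independently over all the indicated choices. The next lemma handles this situation. For $a=0$ it is Rado's theorem for subspaces \cite{Rado}.

\begin{lemma}\label{lem:rado}
Let $A,B:K\to Y$ be linear maps of finite-dimensional spaces over $\bar\F$, let $V_1,\dots,V_t\subseteq Y$ be subspaces, and let $a\ge0$ be an integer. For $T\subseteq\{1,\dots,t\}$ and a subspace $U\subseteq\bar\F^2$, put
\[
V_T=\sum_{i\in T}V_i,\qquad L(U)=\sum_{(\xi,\xi')\in U}\cR(\xi A+\xi'B).
\]
Suppose that
\begin{equation}\label{eq:rado}
|T|+a\dim U\le\dim(V_T+L(U))\qquad\text{for all }T,U.
\end{equation}
Then there are $\mathbf v_i\in V_i$ and $\bu_1,\dots,\bu_a\in K$ such that the $t+2a$ vectors $\mathbf v_i,A\bu_j,B\bu_j$ are linearly independent.
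\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rado}.
\end{IEEEproof}

Extend scalars to $\bar\F$, which changes no rank. We verify \eqref{eq:rado} for the list \eqref{eq:list}.

First let $U$ be zero, a coordinate axis, or the whole plane, so that $L(U)$ is $0$, $P_0$, $P_1$ or $P_0+P_1$. For $k=0,1$, let $B_k$ be the last member of the chain $0,Z_k,P_k,A_k$ that occurs as a summand in $V_T+L(U)$. Members of a chain are regarded as different labels even when they coincide as spaces. Define
\[
\ell_k(0)=0,\quad \ell_k(Z_k)=z_k,\quad \ell_k(P_k)=z_k+a,\quad \ell_0(A_0)=R_0+c_3-b,\quad \ell_1(A_1)=R_1+c_2-b.
\]
The number $\ell_k(B_k)$ counts the vectors in \eqref{eq:list} that belong to chain $k$ up to $B_k$. It therefore suffices to prove
\begin{align}
\ell_0(B_0)+\ell_1(B_1)&\le\dim(B_0+B_1),\label{eq:l1}\\
\ell_0(B_0)+\ell_1(B_1)+b&\le\dim(B_0+B_1+J).\label{eq:l2}
\end{align}

\emph{Step 1: $B_0=A_0$ or $B_1=A_1$.} By symmetry let $B_0=A_0$. As $J\subseteq A_0$, both inequalities follow from
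\begin{equation}\label{eq:l3}
R_0+c_3+\ell_1(B_1)\le\dim(A_0+B_1).
\end{equation}
This is (C6) for $B_1=0$ and (C5) for $B_1=Z_1$. For $B_1=A_1$ it follows from the definition of $b$. For $B_1=P_1$ and $a=0$ it follows from the case $B_1=Z_1$. For $B_1=P_1$ and $a>0$, the left side equals $S+c_0+c_3-v_2$, so \eqref{eq:l3} is (C4) by \eqref{d2}.

\emph{Step 2: the remaining cases of \eqref{eq:l1}.} If no $P_k$ occurs, or if $a=0$, use (C1) and (C3). Otherwise we may assume $B_0=P_0$ and $a>0$. By \eqref{eq:ab}, (C5) and \eqref{d2},
\[
R_0+c_3-(z_0+a)=v_2-(R_2+c_1+z_3)\ge v_2-r_2-e_3=\dim A_0-\dim P_0.
\]
Together with \eqref{eq:l3}, this gives
\[
\dim(P_0+B_1)\ge\dim(A_0+B_1)-(\dim A_0-\dim P_0)\ge z_0+a+\ell_1(B_1).
\]

\emph{Step 3: the remaining cases of \eqref{eq:l2}.} We may assume $b>0$. The spaces $A_0+B_1$ and $B_0+A_1$ have sum $A_0+A_1$ and intersection $B_0+B_1+J$. By \eqref{eq:l3} and its relabeling,
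\[
\dim(B_0+B_1+J)\ge(R_0+c_3+\ell_1(B_1))+(R_1+c_2+\ell_0(B_0))-v_0=\ell_0(B_0)+\ell_1(B_1)+b.
\]
Steps 1--3 apply equally to receiver 2.

\emph{Step 4: $U$ is spanned by $(1,\lambda)$ with $\lambda\in\bar\F\setminus\{0\}$.} Here $L(U)=L_\lambda$. If $a=0$, the condition follows from the one for $U=0$, so let $a>0$. If $T$ includes a copy of $A_0$ or $A_1$, then $V_T+L_\lambda\supseteq P_0+P_1$, and the condition follows from the one for $U=\bar\F^2$. For all other $T$ it suffices to show
\begin{equation}\label{eq:l4}
z_0+z_1+a\le\dim L_\lambda,\qquad z_0+z_1+a+b\le\dim(L_\lambda+J).
\end{equation}
We have $z_0+z_1+a=S-v_2$. For $\lambda\in\F$, the first inequality is thus $S\le\rho(\lambda)$, which holds by \eqref{b0}. If $\lambda\notin\F$, then $\lambda$ has a conjugate $\lambda'\ne\lambda$ because $\F$ is perfect, and $\rho(\lambda')=\rho(\lambda)$. Moreover $L_\lambda+L_{\lambda'}=P_0+P_1$ and $L_\lambda\cap L_{\lambda'}\supseteq Z_0+Z_1$. So \eqref{eq:l1} gives
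\[
2\dim L_\lambda\ge\dim(P_0+P_1)+\dim(Z_0+Z_1)\ge2(z_0+z_1+a).
\]
For the second inequality in \eqref{eq:l4} we may assume $b>0$, so that $z_2+z_3+b=S-v_0$. By \eqref{eq:l1} at receiver 2 and by \eqref{d3},
\[
z_0+z_1+a+b=v_0-v_2+(z_2+z_3+2b)\le v_0-v_2+\dim(P_2+P_3)=\dim(L_\lambda+J).
\]

Thus Lemma~\ref{lem:rado} applies at each receiver. It remains to serve both receivers with one choice over $\F$. Write each precoding vector or pair in coordinates with respect to an $\F$-basis of its allowed space. At each receiver, the matrix whose columns are the listed vectors has a minor, using all columns, that is a nonzero polynomial in these coordinates. Each coordinate enters linearly, and appears in at most three columns of the two matrices together. The product of the two minors is therefore a nonzero polynomial over $\F$ of degree at most three in each variable. It takes a nonzero value over any extension of $\F$ with at least four elements.

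If $|\F|\ge4$, this gives a code of block length one. Otherwise we obtain a code over the quadratic extension, which is an $\F$-linear code of block length two with the same rates. Using the channel $N$ times multiplies all ranks by $N$. Hence every rational point of $\cP(\rho_\F)$ is achievable, and these points are dense. This proves achievability in (ii).

For (i), view $\F$ as a vector space over $\F_p$, as in \cite{KJ}. All ranks and rates are multiplied by $[\F:\F_p]$, and (ii) over $\F_p$ achieves $\cP(\rho_{\F_p})$. When $p=2$, we have $\rho_{\F_2}=\rho(1)=\rank H$. For (iii), view a complex channel as a real one, as in \cite{CJW}. The decoder of a real linear code returns each desired symbol plus noise of fixed variance, so each symbol provides one real DoF.

\subsection{Proof of the converse}
We treat the three settings together, with complex channels viewed as real. Fix a code of length $N$, and let $\bx$ denote both input sequences. For a matrix $A$, let $\langle A\bx\rangle$ be the output sequence of the channel $A$. In the Gaussian case each such output has its own independent standard noise.

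Information quantities are divided by $N\log|\F|$ for finite fields, and by $\frac N2\log\mathrm{snr}$ for Gaussian channels. We write $\lesssim$ for an inequality up to a term that vanishes along a sequence of reliable codes, followed by $\mathrm{snr}\to\infty$ in the Gaussian case. For a linear code over any field, $\En$ denotes the rank of a collection of linear forms in the message symbols, divided by $N$. This function obeys the Shannon inequalities, and there is no error term.

We use the following form of \cite[Lemma 5]{Xu}:
\begin{equation}\label{eq:basic}
\MI(\bx;\langle A\bx\rangle\mid\langle B\bx\rangle)\lesssim\dim A\cN(B).
\end{equation}
To see it, write $A=DB+C$, where $C=A\Pi$ and $\Pi$ is a projection onto $\cN(B)$. Then $\rank C=\dim A\cN(B)$. Without noise, $A\bx$ is determined by $B\bx$ and $C\bx$. With noises $\bn,\bn'$ and differential entropy $h$, the unnormalized left side is at most $h(C\bx+\bn-D\bn')-h(\bn)$. The Gaussian maximum entropy bound shows that this is at most $\frac N2(\rank C\,\log\mathrm{snr}+O(1))$.

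Inequalities \eqref{b1}, \eqref{b2} and $S\le\rank H$ are the usual cut-set bounds. They follow from Fano's inequality and \eqref{eq:basic} with $B=0$, after conditioning on the messages of any source that is not involved. To obtain the other inequalities, we extract a split from the code. Let $\bs_k$ be the output of link $k$ alone; for example, $\bs_3=\langle H_{21}\bx_1\rangle$. Define
\[
c_0=\MI(W_0;\bs_3|W_3),\quad c_1=\MI(W_1;\bs_2|W_2),\quad c_2=\MI(W_2;\bs_1|W_1),\quad c_3=\MI(W_3;\bs_0|W_0),
\]
and $z_k=R_k-c_k$. Then $z_0\le\En(W_0|\bs_3)$ and $z_1\le\En(W_1|\bs_2)$. The tuple $(W_0,W_3,\bs_0,\bs_3)$ is independent of $(W_1,W_2,\bs_1,\bs_2)$. Given $W_1$ and $W_2$, subtracting $H_{12}\bx_2$ from $\by_1$ leaves an output of link 0 alone. Fano's inequality, \eqref{eq:basic} and Lemma~\ref{lem:dim} now give
\begin{align*}
z_0&\le\En(W_0|\bs_3)\lesssim\MI(W_0;\by_1|\bs_3,W_1,W_2)=\MI(W_0;\bs_0|\bs_3)\lesssim\zeta_0,\\
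R_0+R_1+c_3&\lesssim\MI(W_0,W_1;\by_1)+\MI(W_3;\by_1|W_0,W_1,W_2)\le\MI(\bx;\by_1)\lesssim v_0,\\
z_0+z_1&\le\En(W_0,W_1|\bs_2,\bs_3)\lesssim\MI(\bx;\by_1|\bs_2,\bs_3)\lesssim\zeta_0+\zeta_1-f_0,\\
R_0+z_1+c_3&\lesssim\MI(W_0,W_1;\by_1|\bs_2)+\MI(W_3;\by_1|W_0,W_1,W_2,\bs_2)\le\MI(\bx;\by_1|\bs_2)\lesssim r_0+e_1.
\end{align*}
These are (C1), (C2), (C3) and (C5).

For (C4) we replicate source 1, in the manner of \cite{YSJ}. Apply its encoder to fresh independent messages $\tilde W_0,\tilde W_3$ to get $\tilde\bx_1$, and let $\tilde\by_2=\langle H_{21}\tilde\bx_1+H_{22}\bx_2\rangle$. Then $(\by_1,\tilde\by_2)$ is the output of $F_1$ with input $(\bx_1,\tilde\bx_1,\bx_2)$. The two decoders recover $W'=(W_0,W_1,W_2,\tilde W_3)$ from it with vanishing error. Given $W'$, the pairs $(W_3,\by_1)$ and $(\tilde W_0,\tilde\by_2)$ are independent. Therefore
\[
S+c_3+c_0\lesssim\MI(W';\by_1,\tilde\by_2)+\MI(W_3,\tilde W_0;\by_1,\tilde\by_2|W')\lesssim\rank F_1=v_0+v_2-f_1.
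\]
The relabeled inequalities follow in the same way. Lemma~\ref{lem:split}(a) now yields \eqref{b3}--\eqref{b10}, which proves the outer bounds in (i) and (iii).

For (ii), we add a scaling argument used for scalar channels in \cite{KJ}. Under a linear code, replacing $H_{12}$ by $\lambda H_{12}$ with $\lambda\in\F\setminus\{0\}$ has the same effect on $\by_1$ as multiplying $W_1$ and $W_2$ by $\lambda$. The code thus remains decodable, and the cut-set bound of the new channel gives $S\le\rho(\lambda)$. Theorem~\ref{thm} is proved.

\subsection{Discussion}
\subsubsection{The interference channel}
Let $R_1=R_3=0$. The seven inequalities of \cite[Theorem 1]{Xu} are \eqref{b1} and \eqref{b4} for $k=0,2$, \eqref{b3} for $k=1,3$, and \eqref{b5} for $k=1$. They imply all the others. Indeed, $R_0\le r_0$, $R_2\le r_2$ and Lemma~\ref{lem:ineq} give \eqref{b2}, \eqref{b5} for $k=0$, and
\[
\sigma_0\ge f_3+f_0,\quad\sigma_2\ge f_1+f_2,\quad\tau_1\ge f_0+f_1,\quad\tau_3\ge f_2+f_3.
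\]
Hence \eqref{b1}--\eqref{b10} hold. The split of Lemma~\ref{lem:split}(b), whose proof also applies to real rates, then gives $S\le v_2+z_0\le v_2+\zeta_0\le\rho(\lambda)$ for all $\lambda\ne0$. So the inner and outer bounds of Theorem~\ref{thm} always agree on this face, and they recover the theorem of \cite{Xu}. Four field elements suffice for block length one, whatever the sizes of the matrices.

\subsubsection{When the bounds meet}
Inequality \eqref{b8} reads $3S\le\sum_k(2v_k-r_k-f_k)$. With $\mathbb E=\F_p$ or $\mathbb R$, the bounds in (i) or (iii) therefore coincide whenever
\begin{equation}\label{eq:cond}
\rho_{\mathbb E}\ge\min\Big\{\rank H,\ \tfrac13\textstyle\sum_k(2v_k-r_k-f_k)\Big\}.
\end{equation}
For example, let all four links be invertible $n\times n$ matrices. Then $r_k=v_k=n$ and $e_k=f_k=0$, and $\cP(\varrho)$ reduces to $S-R_k\le n$ and $S\le\varrho$. Condition \eqref{eq:cond} can fail only if $H_{12}^{-1}H_{11}H_{21}^{-1}H_{22}$ has an eigenvalue in $\mathbb E\setminus\{1\}$ of geometric multiplicity greater than $2n/3$. The case $n=1$ recovers the sum rates in \cite[Theorem 2]{KJ}.

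Next, take any complex matrices and replace $H_{12}$ by $e^{i\theta}H_{12}$. The function $\rho$ is below its maximum at only finitely many points. So \eqref{eq:cond} holds, and $\mathcal D$ is determined, for all but finitely many $\theta\in[0,2\pi)$. This covers the generic X channels of \cite{WV}, and also allows arbitrary rank deficiencies and relations among the row and column spaces of the links.

\subsubsection{Odd characteristic}
The equality in Theorem~\ref{thm}(i) does not extend to any other finite field, and neither does the optimality of linear codes.

\begin{proposition}\label{prop:odd}
Let $\F$ be finite of odd characteristic $p$, and let $y_1=x_1+x_2$, $y_2=x_1-x_2$. The largest sum rates in $\cP(\rho_{\F_p})$ and $\cP(\rank H)$ are $1$ and $4/3$. The sum capacity lies in $(1,6/5]$.
\end{proposition}
\begin{IEEEproof}
The first claim follows from $\rho(-1)=1$ and $\rho(1)=2$.

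For the lower bound we may take $\F=\F_p$, since the channel consists of parallel copies of this case. We combine the linear hashing of \cite{KM} with the fact that a sum and a difference can have different entropies \cite{LP}. Let $X,X'$ be independent Bernoulli($\theta$) variables in $\{0,1\}\subset\F_p$, and put $h_\pm=\En(X\pm X')$ in base $p$. Then
\[
h_+=2\En(X)-2\theta(1-\theta)\log_p2,\qquad h_-=2\En(X)-O(\theta^2\log(1/\theta)),
\]
so $h_->h_+$ for small $\theta$. Encode $W_k$ into $\bu_k\in\F_p^n$ using a random Bernoulli($\theta$) codebook of rate $(h_--\delta)/2$. Let $E_1,E_2$ be independent uniform $N\times n$ matrices, where $N=\lceil n(h_++h_-+\delta)\rceil$. Send $\bx_1=E_1\bu_0+E_2\bu_3$ and $\bx_2=-E_1\bu_1+E_2\bu_2$. Then
\[
\by_1=E_1(\bu_0-\bu_1)+E_2(\bu_3+\bu_2),\qquad \by_2=E_1(\bu_0+\bu_1)+E_2(\bu_3-\bu_2).
\]
Averaged over the codebooks, the pair of bracketed sequences at each receiver is i.i.d.\ with entropy $h_++h_-$. Two different pairs give the same output with probability $p^{-N}$, so typical set decoding recovers the pair with vanishing error. The difference sequence is the output of the multiple access channel $(X,X')\mapsto X-X'$. It reveals both desired messages, because their sum rate is below $h_-$ and each rate is below $\En(X)$. Letting $\delta\to0$ gives the sum rate $2h_-/(h_++h_-)>1$.

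For the upper bound, independent variables $X,X'$ in a finite abelian group satisfy $\En(X+X')\le3\En(X-X')-\En(X)-\En(X')$ \cite{Tao}. Hence $\En(X+X')\le\frac32\En(X-X')$. The two inputs are independent given $W_2,W_3$, so
\[
R_0+R_1\lesssim\En(\by_1|W_2,W_3)\le\tfrac32\En(\by_2|W_2,W_3)\lesssim\tfrac32(1-R_2-R_3).
\]
Adding the same bound with the receivers exchanged gives $S\le6/5$.
\end{IEEEproof}

\section{Application to Networks with Two Sources and Two Sinks}\label{sec:net}
Consider a directed acyclic network with two sources and two sinks whose intermediate nodes use a fixed linear code, for instance a realization of random linear network coding \cite{Ho}. Its end-to-end behavior has the form \eqref{eq:ch}. This observation was used in \cite{Xu} for two unicast sessions. Theorem~\ref{thm}(i) handles all four.

\begin{corollary}
If the intermediate code is linear over $\F_{2^s}$, with transfer matrices $H_{ij}$, then the closure of the rates achievable by arbitrary coding at the sources and sinks is $\cP(\rank H)$.
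\end{corollary}

If the intermediate nodes may be redesigned, this region is only an inner bound.

\subsection{Comparison with Existing Results}
Inequalities \eqref{b0}--\eqref{b5} are matrix versions of bounds known for generic or scalar channels: the cut-set bounds, the Z channel bounds of \cite{JS}, and the bounds of El Gamal--Costa type used in \cite{HCJ,NM}. The next example shows that they do not even determine the sum capacity.

\begin{example}
Let $\F=\F_4$ and $\omega\in\F_4\setminus\F_2$. Take $H_{11}=I_3$, $H_{12}=\mathrm{diag}(\omega,\omega,1)$ and $H_{21}=H_{22}=\mathrm{diag}(1,1,0)$. Then $r=(3,3,2,2)$, $v=(3,3,2,3)$, $e=0$, $f=(1,0,0,0)$ and $\rank H=5$. The IC has sum capacity 3. With four messages, the point $(1,1,1,1)$ satisfies \eqref{b0}--\eqref{b5}, but \eqref{b8} gives $S\le11/3$. The point $(5,2,2,2)/3$ lies in $\cP(5)$, so the sum capacity is $11/3$.
\end{example}

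\begin{proposition}
For each of the 36 inequalities defining $\cP(\rank H)$, there are a channel over $\F_4$ and a vector $R\ge0$ that violate this inequality and no other.
\end{proposition}
\begin{IEEEproof}
Let $G_\lambda$ be the scalar channel with $H_{12}=\lambda\neq0$ and all other gains 1. It has $r_k=v_k=1$ and $e=f=0$. Let $[k;\ell]$ be the channel whose graph is a path of $\ell$ unit-gain edges, which belong to links $k,\dots,k+\ell-1$ and join $\ell+1$ distinct antennas. The rank of a channel whose graph is a forest is its maximum matching size. It follows that $[k;\ell]$ has $e=f=0$ for $\ell\ge3$, while for $\ell=2$ the only nonzero entry of $e$ and $f$ is $f_k=1$. All ranks add under parallel composition, which we denote by $+$.

Substitution shows that each row of Table~\ref{tab} violates exactly one inequality, from the family indicated. Relabeling and transposition give the other members of that family.
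\end{IEEEproof}

\begin{table}[ht]
\caption{Channels and rates that violate a single inequality}\label{tab}
\centering
\begin{tabular}{|c|l|c|c|c|c|}\hline
Family&Channel&$r$&$v$&$\rank H$&$R$\\\hline
\eqref{b0}&$G_1$&$(1,1,1,1)$&$(1,1,1,1)$&1&$(1,1,1,1)/3$\\
\eqref{b1}&$[1;3]$&$(0,1,1,1)$&$(1,1,1,1)$&2&$(1,0,0,0)$\\
\eqref{b2}&$[2;6]$&$(1,1,2,2)$&$(1,2,2,2)$&3&$(1,1,0,0)$\\
\eqref{b3}&$5G_\omega$&$(5,5,5,5)$&$(5,5,5,5)$&10&$(0,2,2,2)$\\
\eqref{b4}&$[2;5]$&$(1,1,2,1)$&$(1,2,2,1)$&3&$(1,0,1,0)$\\
\eqref{b5}&$[1;3]+[3;3]$&$(1,2,1,2)$&$(2,2,2,2)$&4&$(1,1,0,1)$\\
\eqref{b6}&$4G_\omega+[0;2]$&$(5,5,4,4)$&$(5,5,4,5)$&9&$(1,1,2,2)$\\
\eqref{b7}&$3G_\omega+[0;2]+[1;2]$&$(4,5,4,3)$&$(5,5,4,4)$&8&$(1,2,1,2)$\\
\eqref{b8}&$2G_\omega+\sum_k[k;2]$&$(4,4,4,4)$&$(5,5,5,5)$&8&$(7,7,7,7)/4$\\
\eqref{b9}&$G_\omega+2[2;5]+[0;2]$&$(4,4,5,3)$&$(4,6,5,4)$&9&$(1,2,3,1)$\\
\eqref{b10}&$2[2;5]+2[3;5]+[0;2]$&$(5,5,6,6)$&$(5,7,8,7)$&13&$(2,2,3,3)$\\\hline
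\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have extended the rank characterization of the two-user linear deterministic IC to all four unicast messages, for arbitrary channel matrices. The resulting polytope is the capacity region over finite fields of characteristic two. After one constant is changed, it is the region of linear codes over all finite fields and all fields of characteristic zero. The capacity region in odd characteristic and the Gaussian DoF region are determined under condition \eqref{eq:cond}. When the two bounds differ, we leave the problem open. Proposition~\ref{prop:odd} shows that its solution in odd characteristic requires both nonlinear codes and further outer bounds.

\appendices
\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
Let $\nu_k=v_k-R_k-R_{k+1}$ and $\eta_k=r_k+e_{k+1}+r_{k+2}+e_{k+3}-S$ be the slacks in \eqref{b2} and \eqref{b5}. By Lemma~\ref{lem:dim},
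\[
(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=(v_3-r_3,\ v_1-r_2,\ v_1-r_1,\ v_3-r_0).
\]
For fixed $R$, we describe the split by new variables $w_k$, and put $\bar w_k=\sigma_k-w_k$:
\begin{align*}
w_0&=\zeta_1-z_1,&w_1&=\nu_2-c_0,&w_2&=\zeta_3-z_3,&w_3&=\nu_0-c_2,\\
\bar w_0&=\nu_2-c_1,&\bar w_1&=\zeta_0-z_0,&\bar w_2&=\nu_0-c_3,&\bar w_3&=\zeta_2-z_2.
\end{align*}
Substitution gives the following equivalences, where $k$ ranges over all four values:
\begin{align*}
\text{(C1), (C2)}&\iff w_k\ge0,\ \bar w_k\ge0,&
\text{(C3), (C4)}&\iff w_k+\bar w_{k+1}\ge f_k,\\
\text{(C5)}&\iff\bar w_k+w_{k+2}\le\tau_{k-1},&
\text{(C6), (C7)}&\iff w_k\le\nu_{k+1},\ \bar w_k\le\nu_{k+2}.
\end{align*}
With $w_o=0$, each constraint has the form $w_j-w_i\le\ell$. Represent it by an arc $i\to j$ of length $\ell$ on the vertex set $\{o,0,1,2,3\}$. Conditions (C1)--(C5) give the \emph{ordinary} arcs
\[
o\to k:\ \sigma_k,\qquad k\to o:\ 0,\qquad k\to k+1:\ \sigma_{k+1}-f_k,\qquad k\to k+2:\ \tau_{k-1}-\sigma_k.
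\]
We call the last two kinds \emph{steps} (s) and \emph{jumps} (j). Conditions (C6) and (C7) give the \emph{extra} arcs
\[
o\to k:\ \nu_{k+1},\qquad k\to o:\ \nu_{k+2}-\sigma_k.
\]
The table below lists all simple cycles of ordinary arcs. A cycle is described by its sequence of steps and jumps starting at $k$. If it passes through $o$, then $k$ is the vertex after $o$.
\begin{center}
\begin{tabular}{|c|c|l|c|}\hline
Through $o$&Sequence&Length&Bound\\\hline
yes&empty&$\sigma_k$&\eqref{b3}\\
yes&j&$\tau_{k-1}$&\eqref{b4}\\
no&jj&$\tau_{k-1}+\tau_{k+1}-\sigma_k-\sigma_{k+2}=\eta_k$&\eqref{b5}\\
yes&s&$\sigma_k+\sigma_{k+1}-f_k$&\eqref{b6}\\
yes&ss&$\sigma_k+\sigma_{k+1}+\sigma_{k+2}-f_k-f_{k+1}$&\eqref{b7}\\
no&ssss&$\sum_i(\sigma_i-f_i)$&\eqref{b8}\\
no&ssj&$\sigma_{k+1}+\tau_{k+1}-f_k-f_{k+1}$&\eqref{b9}\\
yes&jsj&$\tau_{k+2}+\tau_{k+3}-f_{k+2}$&\eqref{b10}\\\hline
yes&sss&$\sum_i(\sigma_i-f_i)+f_{k+3}$&implied by \eqref{b8}\\
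yes&sj&$\sigma_k+\tau_k-f_k$&implied by \eqref{b9}\\
yes&js&$\sigma_{k+3}+\tau_{k+3}-f_{k+2}$&implied by \eqref{b9}\\\hline
\end{tabular}
\end{center}
Adding the at most five constraints on each cycle in the first eight rows proves (a).

For (b), we show that no cycle has negative length. Otherwise, choose a negative simple cycle with the fewest extra arcs. By the table and $f_k\ge0$, it has at least one. The transposition symmetry, together with $w_k\mapsto\bar w_{-k}$, permutes the constraints and exchanges the two kinds of extra arcs. It preserves the hypotheses. It also preserves cycle lengths, since a length is the sum of the slacks of the constraints on the cycle. We may thus assume that the cycle begins with the extra arc $o\to k$. There are three cases for its next arc.

\emph{Case I: a return to $o$.} The length is either $\nu_{k+1}$ or $\nu_{k+1}+\nu_{k+2}-\sigma_k=r_{k+2}-R_{k+2}$. Both are nonnegative.

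\emph{Case II: a step.} By Lemma~\ref{lem:ineq}, the first two arcs have total length
\[
\nu_{k+1}+\sigma_{k+1}-f_k=\tau_{k+2}+(v_{k-1}-r_{k-1}-e_k-f_k)\ge\tau_{k+2}.
\]
Replace them by the ordinary path $o\to k+3\to k+1$, whose length is $\tau_{k+2}$. The result is a negative closed walk with fewer extra arcs. It contains a negative simple cycle, contrary to minimality.

\emph{Case III: a jump.} By Lemma~\ref{lem:ineq}, the first two arcs have total length
\[
\mu=\nu_{k+1}+\tau_{k-1}-\sigma_k=\eta_k+(v_{k-1}-r_k-e_{k-1})\ge f_{k+2}.
\]
The third arc is not a jump, because the cycle is simple. If it is a step, the first three arcs have length $\mu+\sigma_{k+3}-f_{k+2}\ge\sigma_{k+3}$. Replacing them by the ordinary arc $o\to k+3$ contradicts minimality as before. If it is the ordinary arc to $o$, the cycle has length $\mu\ge0$. If it is the extra arc to $o$, the last inequality of Lemma~\ref{lem:ineq} shows that the length is
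\[
\mu+\nu_k-\sigma_{k+2}=r_k+e_{k+1}+r_{k+2}-(S-R_{k+3})\ge\sigma_{k+3}\ge0.
\]

So there is no negative cycle. The shortest path distances $w_k$ from $o$ then satisfy every constraint, and they are integers when $R$ is an integer vector. This gives a split satisfying (C1)--(C7).

Finally, replace every $z_k$ by $z_k^+$. No $c_k$ increases, so (C2), (C4) and (C6) still hold. Conditions (C1) and (C7) hold because $\zeta_k,R_k\ge0$. If a variable in (C3) has changed, it is now zero, and (C3) follows from (C1) and $\dim(Z_0+Z_1)\ge\max\{\zeta_0,\zeta_1\}$. Condition (C5) still holds if $z_1$ is unchanged, and it follows from (C6) and $e_1\ge0$ otherwise. The relabeled conditions are checked in the same way. This proves (b).

\section{Proof of Lemma~\ref{lem:rado}}\label{app:rado}
Let $\Omega=V_1\times\dots\times V_t\times K^a$ and $d(T,U)=\dim(V_T+L(U))$. Call a subset of $\Omega$ \emph{small} if it lies in a proper Zariski closed subset. A finite union of small sets is small. It therefore suffices to show that the points admitting a nontrivial relation
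\begin{equation}\label{eq:rel}
\sum_i\gamma_i\mathbf v_i+\sum_j(\xi_jA+\xi_j'B)\bu_j=0
\end{equation}
form a small set.

The \emph{type} of a coefficient vector is $(T,U)$, where $T=\{i:\gamma_i\ne0\}$ and $U$ is the span of the pairs $(\xi_j,\xi_j')$. For fixed coefficients of this type, the left side of \eqref{eq:rel} maps $\Omega$ linearly onto $V_T+L(U)$. Its zeros therefore form a subspace of codimension $d(T,U)$. Up to scaling, the coefficient vectors of a fixed type form a set of dimension at most $|T|+a\dim U-1$. Hence the points admitting a relation of type $(T,U)$ form a constructible set of dimension at most
\[
\dim\Omega-d(T,U)+|T|+a\dim U-1<\dim\Omega,
\]
by \eqref{eq:rado}. Each single type thus contributes a small set. This settles the finitely many types with $\dim U\in\{0,2\}$.

It remains to handle the infinitely many lines $U$ for a fixed $T$. Call a line \emph{tight} if $d(T,U)=|T|+a$. Lines form a one-parameter family, so the coefficient vectors belonging to all non-tight lines form, up to scaling, a constructible set of dimension at most $|T|+a$. Each of them imposes at least $|T|+a+1$ independent linear conditions. The same count shows that together they contribute a small set. If at most one line is tight, we are done with this $T$.

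Suppose that two distinct lines $U,U'$ are tight. Since $L(U)+L(U')=L(\bar\F^2)$, the dimension formula and \eqref{eq:rado} give
\[
2(|T|+a)=d(T,U)+d(T,U')\ge d(T,\bar\F^2)+d(T,0)\ge2(|T|+a).
\]
Thus $\dim V_T=|T|$ and $d(T,\bar\F^2)=|T|+2a$. Let $C,C'$ be the combinations of $A$ and $B$ given by nonzero vectors of $U,U'$. Modulo $V_T$, each has rank $a$. Outside a small set, the following three statements hold:
\begin{itemize}
\item the vectors $\mathbf v_i$, $i\in T$, form a basis of $V_T$, by the case $U=0$;
\item the vectors $C\bu_j$ span $L(U)$ modulo $V_T$;
\item the vectors $C'\bu_j$ span $L(U')$ modulo $V_T$.
\end{itemize}
At such a point, the $|T|+2a$ vectors $\mathbf v_i$ ($i\in T$), $A\bu_j$ and $B\bu_j$ span a space of dimension $|T|+2a$. They are therefore independent, and no relation with this $T$ exists. Since there are finitely many sets $T$, the lemma follows.

\end{document}
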